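\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\x}{\bm{x}}
\newcommand{\bt}{\bm{\theta}}

\begin{document}
\title{A Sharp Lower Bound on Class Evaluations\\
for Large Multi-Class Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Class sampling methods aim at the accuracy of the full softmax while evaluating only a few of the $K$ classes on each example. This paper determines how far that is possible for correctly specified linear softmax models with class-specific features and balanced classes, where evaluating a class means reading its feature vector. The main result is an unconditional lower bound. It covers every learner, including one that sees the test input first and never estimates the parameters. For any fixed $\delta,\epsilon>0$ and large $K$, there are models with dimension and weight norms at most $K^\delta$, and almost deterministic labels, on which $n\in[K,K^2]$ examples and $K^3/n$ evaluations give \emph{accuracy} at most $\epsilon$. A tournament algorithm shows that this threshold is sharp up to a polynomial in the dimension, the norm bound, $1/\epsilon$ and $\log K$. Up to such factors, one prediction costs $K^{3/2}$ in examples plus evaluations. It costs $K^2$ at the sample size of maximum likelihood, and a constant budget per example multiplies the required sample size by $\sqrt K$.
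\end{abstract}

\section{Introduction}
A softmax model over $K$ classes can be learned from a number of examples that is nearly linear in $K$. The likelihood involves every class on every example, so the total work is quadratic. When $K$ is the size of a vocabulary or a product catalog, this work is a major obstacle.

One family of remedies samples the classes. It includes the sampling of alternatives in discrete choice \cite{mcfadden}, Noise-Contrastive Estimation (NCE) \cite{nce}, and the Candidates vs.\ Noises Estimation (CANE) of Han, Huang and Zhang \cite{cane}. CANE evaluates a small candidate set together with a few sampled classes. Its authors show that its asymptotic variance approaches that of the maximum likelihood estimator (MLE) as the candidates cover the label with probability approaching one. A second family organizes the classes in a tree \cite{ect,lom}, and CANE uses such a tree to find its candidates.

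These methods share a goal: the sample size of the MLE, at a cost per example that hardly depends on $K$. The theory in \cite{cane} fixes $K$ and takes the candidate sets as given. It leaves open whether the goal can be reached when $K$ grows and the search for candidates is charged to the learner.

This paper gives a negative answer for models with class-specific features, and finds the exact exponent of the loss. A learner with $n\in[K,K^2]$ examples needs more than $K^3/n$ class evaluations to predict even one test label with any fixed positive probability. The hard models satisfy the premise of CANE: a candidate set of constant size contains the label with probability $1-o(1)$. We also give an algorithm that attains the bound up to polynomial factors in the other parameters, for correctly specified models with balanced classes.

The difficulty is that one prediction requires little information. The learner needs only to order a few candidates, and it may hold far more examples of each of them than they have parameters. Moreover, the problem is convex, so gradients must reveal something about the weights. We construct models in which this information is released one level at a time. To advance one class, the learner must examine many examples that it shares with classes that have already advanced. With $K^3/n$ evaluations the learner discovers only a sparse set of such connections, and the process ends before the level that decides the label.

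\section{Learning with a Budget of Class Evaluations}
An input $\x$ consists of $K$ feature vectors $\phi_1(\x),\dots,\phi_K(\x)\in\mathbb{R}^d$ of Euclidean norm at most one. The label follows the softmax model
\begin{equation}\label{eq:model}
p_k(\x)=\PP(y=k\mid\x)=\frac{e^{s_k(\x,\bt^*)}}{\sum_{l=1}^K e^{s_l(\x,\bt^*)}},
\qquad s_k(\x,\bt)=\langle\bt_k,\phi_k(\x)\rangle .
\end{equation}
Let $\mathcal{M}(K,d,B)$ be the set of distributions of $(\x,y)$ that satisfy Eq.~\eqref{eq:model} with $\|\bt^*_k\|\le B$ and are \emph{balanced}, meaning $\PP(y=k)\le 2/K$ for all $k$. The law of $\x$ is otherwise arbitrary.

There are $n$ training examples $(\x_i,y_i)$ and a test example $(\x_0,y_0)$, all i.i.d. A \emph{learner} receives $y_1,\dots,y_n$. It may then \emph{read} $\phi_k(\x_i)$ for pairs $(i,k)$ of its choice, and it finally outputs a guess $\hat y$ for $y_0$. It may be adaptive and randomized, and its computation and memory are unrestricted. One read determines $s_k(\x_i,\bt)$ and its gradient for every $\bt$. A lower bound on reads is therefore also a lower bound on evaluations of class scores and their gradients.

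\section{Properties}
We begin with the main result. All proofs are in the supplementary material.

\begin{theorem}[\emph{Lower Bound}]\label{th:lower}
Fix $\epsilon,\delta\in(0,1)$. For all sufficiently large $K$, there are $d,B\le K^\delta$ and a random model in $\mathcal{M}(K,d,B)$ with the following properties.
\begin{enumerate}
\item In every realization of the model, each input has exactly $\lceil4/\epsilon\rceil$ nonzero feature vectors. With probability at least $1-K^{-3}$, the label is one of these classes and is the class with the highest score.
\item For every $K\le n\le K^2$, every learner with $n$ examples and at most $K^3/n$ reads satisfies
\[
\PP(\hat y=y_0)\le\epsilon .
\]
This holds even if the whole test input is given for free at the start.
\end{enumerate}
\end{theorem}

The probability in part 2 includes the choice of the model, so each learner fails on some fixed model. The next result shows that the budget $K^3/n$ is the right one.

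\begin{theorem}[\emph{Sharpness}]\label{th:upper}
There is a polynomial $\Gamma=\Gamma(d,B,1/\epsilon,\log K)$ with the following property. For $\Gamma K\le n\le K^2$, there is a learner with $n$ examples and at most $\Gamma K^3/n$ reads such that, on every model in $\mathcal{M}(K,d,B)$,
\[
\PP(\hat y=y_0)\ge\E\max_k p_k(\x_0)-\epsilon .
\]
It uses $\mathcal{O}(n+\Gamma K^3/n)$ operations in real arithmetic with $\exp$ and $\log$.
\end{theorem}

On the models of Theorem~\ref{th:lower}, we have $\Gamma=K^{\mathcal{O}(\delta)}$. For $n\ge\Gamma K$, increasing the budget by this factor raises the best accuracy from at most $\epsilon$ to at least $1-\epsilon-o(1)$. The two theorems also determine the statistical cost of a budget per example.

\begin{corollary}[\emph{The Cost of Class Sampling}]\label{cor}
On the random model of Theorem~\ref{th:lower}, a learner with $n$ examples, at most $Q$ reads and accuracy above $\epsilon$ must have $n+Q\ge K^{3/2}$. If $Q\le bn$ with $1\le b\le K$, it must have
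\[
n> K\sqrt{K/b}.
\]
Conversely, if $\Gamma\le\sqrt K$, then $n=\lceil\Gamma K\sqrt{K/b}\,\rceil$ examples and $bn$ reads give excess error at most $\epsilon$ on all of $\mathcal{M}(K,d,B)$. The regularized MLE, which reads all classes, needs only $\mathcal{O}(K(B^2+d\log K)/\epsilon^2)$ examples, whenever this number is at most $K^2$.
\end{corollary}

\section{Algorithm}
This section describes two procedures. The first generates the hard examples. The second is the learner of Theorem~\ref{th:upper}.

\subsection{Generating the Hard Examples}\label{sec:hard}
Let $L=\lceil4/\epsilon\rceil$, and let $D$ be a large integer depending only on $\epsilon$ and $\delta$. Put
\[
w=L^2D,\quad J=w(D+1)+1,\quad \rho=\lceil2\log_2J\rceil,\quad R=2^\rho,\quad
m=\lceil K^{15/D}\rceil,\quad \ell=\log K .
\]
Only $m$ and $\ell$ grow with $K$.

\paragraph{Keys and strings.}
A \emph{string} is a sequence of $4Dm$ symbols from $\{\pm1,\dots,\pm m\}$. Each symbol has a \emph{magnitude} and a \emph{sign}. Every class has one secret string, called a \emph{key}, for each level $1\le j\le J$ and each bit position $0\le b<\rho$. The keys are independent and uniform, and they specify the random model.

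A position of a string is a \emph{hit} if its magnitude equals that of the key. A hit is a \emph{match} if the signs also agree. A uniform string has $4D$ hits and $2D$ matches on average. Let $I$ be the set of integers within $D^{2/3}$ of $2D$. By interpolation, there is a real polynomial $f$ of degree $\kappa\le2D^{2/3}$ such that
\[
f(z)=z\bmod2\qquad\text{for all }z\in I .
\]

\paragraph{Encoding a bit.}
To encode $\beta\in\{0,1\}$ under a key, first draw all magnitudes, and the signs outside the hits, independently and uniformly. Let $N$ be the number of hits.
\begin{itemize}
\item If $N\le D$, draw the remaining signs uniformly and declare that the encoding \emph{fails}.
\item If $N>D$, draw them uniformly subject to the number of matches having parity $\beta$. Let $\psi(N,\beta)$ be the probability that this number lies outside $I$. The encoding fails if it does. Otherwise, declare failure with an independent coin, whose bias makes the total failure probability equal to $\max\{\psi(N,0),\psi(N,1)\}$.
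\end{itemize}
Given the key and the magnitudes, the following properties are immediate.
\begin{enumerate}
\item[(E1)] If $\beta$ is uniform, all signs are independent and uniform.
\item[(E2)] For either $\beta$, the match indicators at any $D$ or fewer hits are independent and uniform.
\item[(E3)] The failure probability depends on $N$ alone, and not on $\beta$.
\item[(E4)] If the encoding does not fail, then $f(\text{number of matches})=\beta$.
\end{enumerate}
Thus any $D$ hits hide the bit, although a polynomial of degree $\kappa\ll D$ usually decodes it. This gap keeps the dimension small.

\begin{algorithm}[ht]
\caption{Generating one example.}\label{alg:gen}
\begin{algorithmic}[1]
\STATE Draw distinct \emph{candidates} $(k_1,\dots,k_L)$ and an index $\sigma\in\{1,\dots,L\}$ uniformly. Call $k_\sigma$ the \emph{winner} and the other candidates \emph{losers}.
\STATE Set $a_J=1$.
\FOR{$j=J,J-1,\dots,1$}
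\STATE Let the \emph{reference} $r\in\{1,\dots,L\}$ satisfy $r\equiv j\pmod L$. Draw $t$ uniformly from $\{0,\dots,R-1\}$.
\STATE Give each $k_i$ the \emph{share} $\;t+a_j\big(\II(i=\sigma)-\II(r=\sigma)\big)\bmod R$.
\STATE Encode the $\rho$ bits of each share independently, under that candidate's level-$j$ keys.
\STATE Set the \emph{alarm} $a_{j-1}=1$ if $t\in\{0,R-1\}$ or one of these encodings fails. Otherwise set $a_{j-1}=0$.
\ENDFOR
\STATE The \emph{record} of a candidate consists of its $J\rho$ strings and a flag. The flag is $0$ for the winner and $a_0$ for each loser.
\end{algorithmic}
\end{algorithm}

\paragraph{Features and scores.}
Algorithm~\ref{alg:gen} produces the records. Classes other than the candidates have feature vector zero. The feature vector of a candidate lists the constant $1$, its flag, and the tensor powers of orders $0,\dots,\kappa$ of the one-hot encoding of each of its strings. All entries are divided by $\sqrt d$.

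Let $z_{jb}$ be the number of matches between string $(j,b)$ and the candidate's key. The candidate's true score is
\begin{equation}\label{eq:score}
\Lambda^{J+2}-\Lambda^{J+1}\cdot\text{flag}+\sum_{j=1}^J\Lambda^{J+1-j}v_j,
\qquad v_j=\sum_{b=0}^{\rho-1}2^bf(z_{jb}),\qquad \Lambda=\ell^{\kappa+2}.
\end{equation}
Since $z_{jb}$ is an inner product of one-hot encodings, this score is linear in the features, with weights determined by the class's keys. The label is drawn from Eq.~\eqref{eq:model}.

Usually all shares agree below level $J$, and the winner leads by one at level $J$. If decoding goes wrong at some level, the alarm makes the level below restore the winner's lead with a larger weight. The last alarm is written openly in the flag.

\subsection{A Tournament Algorithm}\label{sec:tour}
For $T\subseteq\{1,\dots,K\}$, the examples with labels in $T$ follow the softmax model restricted to $T$ \cite{mcfadden}. To \emph{fit $T$ on $n'$ examples}, minimize
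\begin{equation}\label{eq:fit}
\mathcal{L}_T(\bt)+\tfrac12\|\bt\|^2,\qquad
\mathcal{L}_T(\bt)=-\sum_{1\le i\le n':\,y_i\in T}\log\frac{e^{s_{y_i}(\x_i,\bt)}}{\sum_{k\in T}e^{s_k(\x_i,\bt)}},
\end{equation}
over $\bt\in\mathbb{R}^{|T|d}$, to expected suboptimality at most one. Return $\bm 0$ instead if its objective value is smaller.

Algorithm~\ref{alg:tour} compares two classes by fitting them together with random noise classes. The fits grow as the field shrinks. Its parameters are
\[
A=B^2+d\log K,\qquad \gamma=\frac{\epsilon}{4\lceil\log_2K\rceil},\qquad P=\frac{C_0A}{\gamma^4},
\]
where $C_0$ is a large absolute constant.

\begin{algorithm}[ht]
\caption{Predicting the label of $\x_0$.}\label{alg:tour}
\begin{algorithmic}[1]
\STATE Group the examples by label. Initially all classes survive.
\WHILE{$N\ge2$ classes survive}
\STATE Set $n'=\min\{n,\lceil PK^2/N\rceil\}$ and $t=1+\lceil PK^2/(Nn')\rceil$.
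\STATE Pair the survivors uniformly at random, with one bye if $N$ is odd.
\FOR{each pair $\{k,l\}$}
\STATE Draw $\lceil8\log(2/\gamma)\rceil$ independent uniform sets $T\supseteq\{k,l\}$ of size $t$ from all $K$ classes.
\STATE Fit each $T$ on $n'$ examples. It votes for whichever of $k,l$ has the larger fitted score at $\x_0$.
\STATE Keep the class with more votes. Break all ties arbitrarily.
\ENDFOR
\ENDWHILE
\STATE Return the last survivor.
\end{algorithmic}
\end{algorithm}

\section{Application to Class Sampling Methods}
Consider NCE, sampled softmax, or the general CANE procedure on the model in Eq.~\eqref{eq:model}. Let $b\ge1$ bound the average number of classes evaluated per example, counting all epochs and the selection of candidates. By Corollary~\ref{cor}, the method needs more than $K\sqrt{K/b}$ examples in the worst case. This holds for every loss, noise distribution and optimizer, and it holds if the method is retrained for the test point. In particular, a sample size of $K^{1+o(1)}$ forces $b=K^{1-o(1)}$.

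This does not contradict the variance analysis in \cite{cane}. In the hard models, a learner that was told the candidates of every training example could compute the full likelihood with $L$ reads per example. The cost lies in finding those candidates. Theorem~\ref{th:lower} shows that they must be found for many training examples, even when the candidates of the test input are known.

Class-specific features are essential to the lower bound. They arise in conditional logit models, and whenever an input and a class are encoded jointly. If all classes share one feature vector, a single read reveals the whole input. Theorem~\ref{th:lower} gives no running-time lower bound for algorithms that exploit this special structure.

\section{Related Algorithms}
Ma and Collins \cite{ma} study the consistency and efficiency of NCE for conditional models. Like \cite{cane}, they analyze particular estimators. Chierichetti et al.\ \cite{mnl} learn a multinomial logit without input features from $\mathcal{O}(K\log K)$ adaptive comparisons at fixed accuracy. In our setting, the learner cannot request comparisons at the test input.

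The closest lower bounds also count accesses to the data. Clarkson, Hazan and Woodruff \cite{chw} bound the entries read in training a binary classifier. Cesa-Bianchi, Shalev-Shwartz and Shamir \cite{css} limit the attributes observed per example. Andoni, Krauthgamer and Pogrow \cite{akp} show that one coordinate of the solution of a sparse positive semidefinite system can require polynomially many probes. Our test example is drawn from the training distribution, and the sample may be polynomially larger than the number of parameters. We are not aware of an earlier bound polynomially larger than $K$ for a single prediction in this setting. Daniely, Linial and Shalev-Shwartz \cite{dls} prove a trade-off between data and time for improper learning under a complexity assumption. The trade-off here concerns reads and needs no such assumption.

The proof borrows several ideas. Dagan and Feldman \cite{df} hide a large-margin classifier from non-interactive learners by matching moments. Aspnes et al.\ \cite{abfr} study polynomials of roughly square-root degree that represent parity on most inputs. Hiding information in the intersection of sparse random sets goes back to \cite{bfs}. The heights used below are the peeling decomposition of \cite{be}, and removing locally independent factors from a sparse instance is familiar from \cite{bgmt}. The chain of alarms combines these ideas in a correctly specified softmax model. Theorem~\ref{th:upper} uses a knockout tournament, as in \cite{ect}, and a standard likelihood bound \cite{zhang}.

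\section{Conclusion}
For balanced, correctly specified softmax models with class-specific features, the worst-case threshold for one prediction is $nQ=K^3$, up to polynomial factors in $d$, $B$, $1/\epsilon$ and $\log K$. Class sampling can save a polynomial factor in $K$ only by using polynomially more data. The result is asymptotic, and the constants in the construction are large. It remains open whether the lower bound holds with $d$ and $B$ polylogarithmic in $K$, and whether it has a computational analogue for shared features.

\begin{thebibliography}{99}\small
\bibitem{mcfadden} D. McFadden. Modelling the choice of residential location. In \emph{Spatial Interaction Theory and Planning Models}, 1978.
\bibitem{nce} M. Gutmann and A. Hyv\"arinen. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. \emph{AISTATS}, 2010.
\bibitem{cane} L. Han, Y. Huang and T. Zhang. Candidates vs.\ noises estimation for large multi-class classification problem. arXiv:1711.00658.
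\bibitem{ect} A. Beygelzimer, J. Langford and P. Ravikumar. Error-correcting tournaments. \emph{ALT}, 2009.
\bibitem{lom} A. Choromanska and J. Langford. Logarithmic time online multiclass prediction. \emph{NIPS}, 2015.
\bibitem{ma} Z. Ma and M. Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. \emph{EMNLP}, 2018.
\bibitem{mnl} F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.
\bibitem{chw} K. Clarkson, E. Hazan and D. Woodruff. Sublinear optimization for machine learning. \emph{J. ACM}, 2012.
\bibitem{css} N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. \emph{JMLR}, 2011.
\bibitem{akp} A. Andoni, R. Krauthgamer and Y. Pogrow. On solving linear systems in sublinear time. \emph{ITCS}, 2019.
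\bibitem{dls} A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. \emph{NIPS}, 2013.
\bibitem{df} Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem{abfr} J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. \emph{Combinatorica}, 1994.
\bibitem{bfs} L. Babai, P. Frankl and J. Simon. Complexity classes in communication complexity theory. \emph{FOCS}, 1986.
\bibitem{be} L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. \emph{PODC}, 2008.
\bibitem{bgmt} S. Benabbas, K. Georgiou, A. Magen and M. Tulsiani. SDP gaps from pairwise independence. \emph{Theory of Computing}, 2012.
\bibitem{zhang} T. Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann.\ Statist.}, 2006.
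\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\end{thebibliography}

\clearpage
\appendix
\section*{Supplementary Material}
\section{Proofs}
In the proof of the lower bound, $D$ is fixed first and then $K\to\infty$. We repeatedly use the fact that a binomial variable with mean at most $\mu$ is at least $z$ with probability at most $(e\mu/z)^z$. In particular, two independent strings have equal magnitudes at more than $\ell$ positions with probability $K^{-\omega(1)}$.

\subsection{Useful Lemmas}
\begin{lemma}\label{lem:model}
For $D$ large enough and all large $K$, the following hold for every choice of keys.
\begin{enumerate}
\item[(a)] Given the candidates, $\sigma$ and all magnitudes, the signs in the winner's record are independent and uniform.
\item[(b)] With probability at least $1-\epsilon/4$, we have $a_0=\dots=a_{J-1}=0$.
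\item[(c)] With probability $1-K^{-\omega(1)}$, the winner has the highest score and equals the label. The model belongs to $\mathcal{M}(K,d,B)$ with $d,B\le K^\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given all higher levels, the share of any one candidate is uniform. Its bits are therefore independent and uniform, and (E1) applies.

(b) Let $N\sim\mathrm{Bin}(4Dm,1/m)$ and $Z\sim\mathrm{Bin}(4Dm,1/(2m))$. An encoding fails with probability at most $\PP(N\le D)+2\PP(Z\notin I)$. By Chernoff bounds, this is $e^{-\Omega(D^{1/3})}$ uniformly in $m$. Hence some alarm is raised with probability at most $J(2/R+L\rho e^{-\Omega(D^{1/3})})$, which tends to zero as $D\to\infty$.

(c) With probability $1-K^{-\omega(1)}$, every string has at most $\ell$ hits. Then $|v_j|=\mathcal{O}(\ell^\kappa)\le\Lambda/10$ for every candidate and level. Let $j$ be the smallest index with $a_j=1$.

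If $j=0$, the flag gives the winner a lead of $\Lambda^{J+1}$ over each loser. If $j\ge1$, no encoding fails and no share wraps around at levels $1,\dots,j$. By (E4), the values $v_1,\dots,v_{j-1}$ agree across candidates, and the winner's $v_j$ exceeds every other by one. In both cases the lead is $\Lambda^{J+1-j}$, and the remaining terms of Eq.~\eqref{eq:score} remove at most half of it. The winner's score is also at least $\Lambda^{J+2}/2$. So it leads every class by at least $\Lambda/2\ge\ell^2/2$, and its softmax probability is $1-K^{-\omega(1)}$. The winner is uniform, so the model is balanced.

Finally, $d\le2+J\rho(\kappa+1)(8Dm^2)^\kappa\le K^{61D^{-1/3}}$. Before the features are divided by $\sqrt d$, every weight is $\mathcal{O}(\Lambda^{J+2})$. Thus $B=\mathcal{O}(d\Lambda^{J+2})$, and it suffices that $62D^{-1/3}\le\delta$.
\end{proof}

A \emph{modified example} is generated by Algorithm~\ref{alg:gen} with $\sigma$ used at level $J$ only. At all lower levels and in the flags, the index $1$ is used in its place. By Lemma~\ref{lem:model}(b), an ordinary and a modified example can be coupled to coincide with probability at least $1-\epsilon/4$.

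For an example $e$, fix its candidates and records. Let $F_e$ be the probability of its signs and flags, given its magnitudes, candidates, index $\sigma$ and the keys. We regard $F_e$ as a function of the keys and $\sigma$. It depends on a key's sign at a position only if that position is a hit.

\begin{lemma}\label{lem:cut}
Let $e$ be an ordinary or modified example, and fix the magnitudes of all keys. Let $j<J$ be a level with reference $r$. For each candidate other than $k_r$, mark at most $D$ of its hits, none of them at level $j$. Average $F_e$ over the key signs at all unmarked hits of these candidates at levels $j,\dots,J$.

The result $F'_e$ depends on the keys only through the numbers of hits and matches of the strings at levels at most $j$. For a modified example, it does not depend on $\sigma$.
\end{lemma}
\begin{proof}
Flipping a key sign at a hit flips the match indicator there. Call a hit \emph{kept} if its key sign is not averaged. Signs outside the hits are uniform, so up to a constant factor,
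\begin{equation}\label{eq:kept}
F'_e=2^{\#\{\text{kept hits}\}}\,\PP(\text{the match indicators at the kept hits, and the flags}).
\end{equation}
We compute this probability in the order of generation.

Consider a level above $j$, and condition on everything generated earlier. The share of $k_r$ is uniform, so its indicators are uniform by (E1). The other candidates keep only marked hits. By (E2), their indicators are uniform and independent of all shares and of the strings of $k_r$. Hence all kept indicators above level $j$ are jointly uniform.

At level $j$, only the hits of $k_r$ are kept, and its share is $t$ whatever the values of $a_j$ and $\sigma$. By (E3), the failures of the other candidates are independent of their shares. So the pair consisting of the indicators of $k_r$ and the alarm $a_{j-1}$ is independent of the higher levels. Its law is determined by the numbers of hits at level $j$.

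The lower levels and the flags depend on what came before only through $a_{j-1}$. Therefore the levels above $j$ cancel from Eq.~\eqref{eq:kept}. The remaining expression is symmetric in the hits of each string, so it depends only on the stated counts. In a modified example, $\sigma$ enters only at level $J>j$.
\end{proof}

The last two lemmas are used for the upper bound. Write $p(T)=\sum_{k\in T}p_k(\x_0)$ and $p^T=(p_k(\x_0)/p(T))_{k\in T}$. Let $q^T$ be the fitted distribution on $T$ at $\x_0$.

\begin{lemma}\label{lem:mle}
If a fixed set $T$ of size $t$ is fitted on $n'\le K^2$ examples, then
\[
\E\big[p(T)\,\|q^T-p^T\|_1^2\big]=\mathcal{O}(tA/n').
\]
\end{lemma}
\begin{proof}
For fixed $\bt$, let $q_{\bt}$ be its softmax distribution on $T$, and define
\[
H(\bt)=\E_{\x_0}\Big[p(T)\big\|\sqrt{q_{\bt}}-\sqrt{p^T}\big\|_2^2\Big],\qquad
Z(\bt)=\frac{n'}2H(\bt)-\frac12\big(\mathcal{L}_T(\bt)-\mathcal{L}_T(\bt^*)\big).
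\]
Independence of the examples gives $\E e^{Z(\bt)}=e^{n'H(\bt)/2}(1-H(\bt)/2)^{n'}\le1$. The function $Z$ is $\mathcal{O}(n')$-Lipschitz. Comparison with $\bm 0$ shows that the fit satisfies $\|\hat\bt\|^2\le2n'\log K$. This ball has a $(1/n')$-net of size $e^{\mathcal{O}(td\log K)}$, so Jensen's inequality gives $\E Z(\hat\bt)=\mathcal{O}(td\log K)$.

Comparison with $\bt^*$ gives $\E[\mathcal{L}_T(\hat\bt)-\mathcal{L}_T(\bt^*)]\le1+tB^2/2$. Hence $\E H(\hat\bt)=\mathcal{O}(tA/n')$. Now use $\|q-p\|_1^2\le4\|\sqrt q-\sqrt p\|_2^2$.
\end{proof}

\begin{lemma}\label{lem:inf}
Let $S$ be a uniform subset of size $s\ge1$ of a finite set $\Omega$. Let $g(S)\in[0,1]$ have mean $\beta\le1/8$. Then at most $64\beta|\Omega|/s$ elements $l$ satisfy $\E[g\mid l\in S]\ge1/4$.
\end{lemma}
\begin{proof}
Let $U$ be the set of these elements and $X=|S\cap U|$. Then $X$ has mean $\mu=s|U|/|\Omega|$ and variance at most $\mu$. By the Cauchy--Schwarz inequality, $\mu/4\le\E[Xg]\le\beta\mu+\sqrt{\beta\mu}$. So $\mu\le64\beta$.
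\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
\begin{proof}
Part 1 follows from Lemma~\ref{lem:model}(c). For part 2, replace every label by the winner, and replace the test example by a modified example with index $\sigma_0$. This changes the success probability by at most $\epsilon/4+o(1)$. We show that the success probability is now at most $1/L+o(1)$, which proves the theorem. We may fix the learner's coins.

\paragraph{Step 1: a referee who reveals extra information.}
At the start, a referee shows the magnitudes of all strings, indexed by example and by position in the candidate list. For each training example, it also shows the winner, its index and its record.

The referee then \emph{opens} the test example, as described below. It opens a training example as soon as the learner reads one of its losers, or has read at least $K/2$ of its classes. Opening shows the entire input, so all reads can be answered from what the referee shows and the fact that certain classes are not candidates.

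Put $c=m^{1/5}$. Given the opened examples, let $V_1$ contain all classes. Let $V_{i+1}$ consist of the classes $u\in V_i$ for which more than $c$ opened examples have both $u$ and another class of $V_i$ as candidates. The \emph{height} of $u$ is $h(u)=\sup\{i:u\in V_i\}$. Heights never decrease as examples are opened. The levels above $w\,h(u)$ are called \emph{locked} for $u$.

Each class $u$ also has a set $O(u)$ of examples, initially empty. Opening an example has three stages.
\begin{enumerate}
\item[(i)] Announce its candidates and update the heights. Add to each $O(u)$ every opened example whose candidates include $u$ and some $v\ne u$ with $h(v)\ge h(u)$.
\item[(ii)] For each $u$ and each key of $u$ at a locked level, consider the strings encoded under that key in the examples of $O(u)$. \emph{Disclose} the key's symbol at every position where two of these strings have equal magnitudes. New disclosures are made one at a time, in a fixed order.
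\item[(iii)] Show all signs and flags of the example. It is now called \emph{shown}.
\end{enumerate}
The referee stops immediately, and we count the learner as correct, if any of the following occurs.
\begin{enumerate}
\item[(S1)] At the start, two strings have equal magnitudes at more than $\ell$ positions.
\item[(S2)] A height exceeds $D$.
\item[(S3)] For some class $u$ and some record of any example, more than $D$ disclosed symbols of $u$ have the same magnitude as the corresponding symbols of that record.
\end{enumerate}
These events are determined by what has been revealed. There are $\mathcal{O}(K^2)$ strings, so (S1) has probability $o(1)$.

While $h(u)=i$, the set of examples that qualify for $O(u)$ only grows. It has size at most $c$, because $u\notin V_{i+1}$. Thus, until the referee stops,
\begin{equation}\label{eq:small}
|O(u)|\le Dc,\qquad\text{and each key has at most }D^2c^2\ell\text{ disclosed positions.}
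\end{equation}

By Lemma~\ref{lem:model}(a), the winner's record carries no information about the keys or the identities of the losers. All choices of the learner and the referee are functions of the preceding history. Bayes' rule therefore has two consequences. First, the losers of an unopened example are uniform among the classes not yet excluded. Second, the posterior law of the keys and $\sigma_0$ is proportional to
\begin{equation}\label{eq:post}
\II(\text{the keys agree with the disclosures})\prod_{e\text{ shown}}F_e .
\end{equation}

\paragraph{Step 2: the heights stay small.}
A read in an unopened example finds a loser with conditional probability at most $2L/K$. With $Q\le K^3/n$ reads, at most $2Q/K$ examples are opened by the $K/2$ rule. The expected number of opened examples is therefore at most $(2L+3)K^2/n$. By Markov's inequality, with probability $1-o(1)$ they involve at most $v_0=L\ell K^2/n$ classes.

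Fix a set of $v\le v_0$ classes. Among all $n+1$ examples, the number with at least two candidates in this set is binomial, with mean at most
\[
(n+1)\binom L2\frac{v^2}{K^2}\le L^3\ell v .
\]
It reaches $\sqrt c\,v$ with probability at most $(eL^3\ell/\sqrt c)^{\sqrt c\,v}\le K^{-2v}$. There are at most $K^v$ such sets. So with probability $1-o(1)$, no nonempty set of size at most $v_0$ reaches this bound.

On these two events $|V_2|\le v_0$. For $i\ge2$, counting incidences gives $c|V_{i+1}|\le L\sqrt c\,|V_i|$. Since $\sqrt c\ge K^{3/(2D)}$ and $D>3$,
\[
|V_{D+1}|\le K\,(L/\sqrt c)^{D-1}<1 .
\]
Thus (S2) has probability $o(1)$.

\paragraph{Step 3: the posterior does not involve the deciding level.}
Consider a history at which the referee has not stopped. Use the heights and sets $O(u)$ as they stood when the last example was shown, or their initial values if none has been shown. Use all disclosures made so far. In particular, the argument applies during stage (ii) of a later opening.

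For a shown example $e$, choose a candidate of largest height and call it the \emph{top} candidate. Let $g(e)$ be the largest height among the other candidates. Mark the disclosed hits of those other candidates. Since (S3) has not occurred, each has at most $D$ marks. The interval of levels
\[
w\,g(e)<j\le w\,(g(e)+1)
\]
contains $LD$ levels whose reference is the top candidate. At most $(L-1)D$ of them carry a mark. Choose one without a mark and call it $j(e)$. This choice depends only on the history, and $j(e)<J$. Lemma~\ref{lem:cut} now defines $F'_e$.

We claim that, for fixed key magnitudes and fixed $\sigma_0$,
\begin{equation}\label{eq:replace}
\E_{\mathrm{signs}}\prod_{e\text{ shown}}F_e=\E_{\mathrm{signs}}\prod_{e\text{ shown}}F'_e ,
\end{equation}
where the average is over all undisclosed key signs. Replace the factors one at a time, in nondecreasing order of $g(e)$. It suffices to check that each sign averaged in the definition of $F'_e$ occurs in no other factor of the current product.

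Such a sign belongs to a candidate $u$ other than the top one. Hence $e\in O(u)$ and $h(u)\le g(e)$. The sign lies at an undisclosed hit of $e$, at a level above $w\,g(e)$, which is locked for $u$. Let $e'$ be another shown example with candidate $u$.
\begin{itemize}
\item If $e'\in O(u)$, its magnitude at this position differs from that of $e$, since otherwise the position would have been disclosed. So the position is not a hit of $e'$.
\item If $e'\notin O(u)$, all its other candidates are lower than $u$. Thus $g(e')\le h(u)-1<g(e)$. Its factor has already been replaced by $F'_{e'}$, which involves only levels up to $w(g(e')+1)\le w\,h(u)$.
\end{itemize}
In neither case does the sign occur in the factor of $e'$. This proves Eq.~\eqref{eq:replace}.

By Eq.~\eqref{eq:post}, the joint posterior of $\sigma_0$ and the key magnitudes can be computed with $F'_e$ in place of $F_e$. No $F'_e$ depends on $\sigma_0$. Therefore
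\begin{equation}\label{eq:uniform}
\sigma_0\text{ is uniform given any history at which the referee has not stopped.}
\end{equation}

\paragraph{Step 4: disclosures are rarely hits.}
It remains to bound the probability of (S3). Let $G$ be the event that no string has more than $\ell$ hits against any key. It depends only on magnitudes, and $\PP(G^c)=K^{-\omega(1)}$.

Fix a class $u$ and a record. Suppose that the referee is about to disclose a position of a key of $u$. Heights do not decrease, so the level of this key is also locked under the heights used in Step 3. Work with the law in which the factors $F_e$ of Eq.~\eqref{eq:post} are replaced by $F'_e$. It gives the true posterior for every event about magnitudes.

As shown in Step 3, this key occurs only in the factors of examples in $O(u)$. By Lemma~\ref{lem:cut}, it enters them only through numbers of hits and matches. At each undisclosed position, the corresponding strings have distinct magnitudes. Define the \emph{type} of such a position by which string, if any, has a hit there, and whether that hit is a match.

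Under the prior, the types are i.i.d. The product of the $F'_e$ is a symmetric function of them, so they remain exchangeable. Also, given that a position is a hit for none of these strings, its magnitude is uniform over the unused values.

On $G$, at most $Dc\ell$ positions are hits for these strings. By Eq.~\eqref{eq:small}, at least $2Dm$ positions are undisclosed. Hence the next disclosure has the same magnitude as the fixed record with conditional probability at most
\[
\frac{Dc\ell}{2Dm}+\frac1{m-Dc}+\PP(G^c\mid\text{history})
\le\frac{c\ell}m+\PP(G^c\mid\text{history}).
\]
Number the disclosures of $u$ in order of time. By successive conditioning, any $D+1$ specified disclosures all occur and agree in magnitude with the record with probability at most $(c\ell/m)^{D+1}+(D+1)\PP(G^c)$.

Class $u$ has at most $J\rho D^2c^2\ell$ disclosures, and $c^3=m^{3/5}$. A union bound shows that this class and record cause (S3) with probability at most
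\[
\big(J\rho D^2\ell^2m^{-2/5}\big)^{D+1}+K^{-\omega(1)}
\le m^{-(D+1)/3}+K^{-\omega(1)}=\mathcal{O}(K^{-5}).
\]
There are $\mathcal{O}(K^3)$ choices of a class and a record, so (S3) has probability $o(1)$.

The referee thus stops with probability $o(1)$. If it does not stop, Eq.~\eqref{eq:uniform} shows that the learner names $k_{\sigma_0}$ with conditional probability at most $1/L$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
\begin{proof}
Take $\Gamma\ge P$, and consider a round of Algorithm~\ref{alg:tour} with $N$ survivors. Then $n'\ge PK$, $2\le t\le K$, and $(t-1)Nn'\ge PK^2$.

\paragraph{Accuracy.}
Call a fit \emph{misleading} if $\|q^T-p^T\|_1>\gamma$. If $p_l<p_k-\gamma$ and a fit votes for $l$ against $k$, then it is misleading. Given the data and $\x_0$, let $\beta_k$ be the probability that the fit of a uniform set of size $t$ containing $k$ is misleading. Put $\beta=\sum_{k:\,p_k\ge\gamma}\beta_k$. A set $T$ contains at most $p(T)/\gamma$ classes with $p_k\ge\gamma$. For a uniform $T$ of size $t$, Lemma~\ref{lem:mle} therefore gives
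\[
\E\beta\le\frac K{t\gamma}\,\E\big[p(T)\,\II(\text{the fit is misleading})\big]
=\mathcal{O}\Big(\frac{KA}{\gamma^3n'}\Big).
\]
In particular, $\PP(\beta>1/8)=\mathcal{O}(A/(\gamma^3P))$.

Suppose $\beta\le1/8$. Let $k$ be a survivor with the largest $p_k$, and assume $p_k\ge\gamma$. By Lemma~\ref{lem:inf}, there are at most $64\beta K/(t-1)$ classes $l$ for which a fit containing both $k$ and $l$ is misleading with probability at least $1/4$. The overall probability that $k$ is paired with such a class is at most
\[
\frac{64K\,\E\beta}{(t-1)(N-1)}=\mathcal{O}\Big(\frac A{\gamma^3P}\Big).
\]
Against any other $l$ with $p_l<p_k-\gamma$, Hoeffding's inequality shows that $k$ loses with probability at most $\gamma/2$.

So, for $C_0$ large, the largest probability among the survivors drops by more than $\gamma$ with probability at most $\gamma$. Such a drop is impossible when $p_k<\gamma$. The expected drop is at most $2\gamma$ per round, and at most $\epsilon/2$ over all $\lceil\log_2K\rceil$ rounds.

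\paragraph{Cost.}
The model is balanced and $n'/K\ge\log K$, so the largest class count among $n'$ examples has mean $\mathcal{O}(n'/K)$. A fit thus uses $\mathcal{O}(t^2n'/K)$ reads in expectation. The definitions give $tn'\le6PK^2/N$ and $t\le2+PK^2/(Nn)$. Since $n\le K^2$, a round uses
\[
\mathcal{O}\big(Nt^2n'\log(2/\gamma)/K\big)=\mathcal{O}\big(P^2\log(2/\gamma)\,K^3/n\big)
\]
reads in expectation. Reading $\x_0$ takes $K\le K^3/n$ more.

For a sum of $N'$ convex $\mathcal{O}(1)$-smooth terms plus $\frac12\|\bt\|^2$, SVRG halves the expected suboptimality using $\mathcal{O}(N')$ component gradients \cite[Theorem 1]{svrg}. The initial suboptimality in Eq.~\eqref{eq:fit} is at most $N'\log K$. Hence the fits cost $\mathcal{O}(d\log K)$ operations per read. Grouping the examples costs $\mathcal{O}(n)$.

Finally, abort if the reads or the subsequent operations exceed $4/\epsilon$ times these bounds. By Markov's inequality, this adds at most $\epsilon/2$ to the error. A suitable polynomial $\Gamma$ absorbs all factors.
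\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
A learner may ignore extra examples. For $1\le b\le K$, let $n_0=\lfloor K\sqrt{K/b}\rfloor\in[K,K^2]$. If $n\le n_0$ and $Q\le bn$, then $Q\le K^3/n_0$, and Theorem~\ref{th:lower} bounds the accuracy by $\epsilon$. The same argument with $n_0=\lfloor K^{3/2}\rfloor$ applies whenever $n+Q<K^{3/2}$.

Conversely, $n=\lceil\Gamma K\sqrt{K/b}\,\rceil$ lies in $[\Gamma K,K^2]$ and satisfies $\Gamma K^3/n\le bn$, so Theorem~\ref{th:upper} applies. The statement about the MLE follows from Lemma~\ref{lem:mle} with $T=\{1,\dots,K\}$, because the excess classification error is at most $\E\|q^T-p^T\|_1$.
\end{proof}

\end{document}
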